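# Optimal Lattice-Based Lower Bounds for Robust Gaussian Estimation via Non-Gaussian Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In Non-Gaussian Component Analysis (NGCA), samples in $\mathbb R^n$ follow a known law $A$ along a hidden direction and are standard Gaussian orthogonally to it. When $A$ matches many Gaussian moments, the problem is hard for Statistical Query, low-degree and Sum-of-Squares algorithms. These results are the main evidence for the computational limits of robust Gaussian estimation.

We establish those limits for *all* algorithms, under lattice assumptions. If Continuous LWE is exponentially hard, then estimating an $\varepsilon$-corrupted Gaussian in polynomial time incurs error $\Omega(\varepsilon\sqrt{\log(1/\varepsilon)})$ for the mean and $\Omega(\varepsilon\log(1/\varepsilon))$ for the covariance. Both bounds match known algorithms up to constants. Near-exponential hardness of ordinary LWE, or of LPN, gives the same bounds up to $\mathrm{poly}\log\log(1/\varepsilon)$ factors. We also obtain a near-quadratic gap in sample complexity for learning noisy halfspaces.

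These results follow from one reduction, which applies to every small, smooth, moment-matching perturbation of the Gaussian. Its main ingredient is an identity that splits a one-dimensional signal into four pieces, adapted to three incompatible orthogonal decompositions. A hybrid argument with decoy subspaces then removes the pieces.

## 1 Introduction

For a distribution $A$ on $\mathbb R$ and a unit vector $v\in\mathbb R^n$, let $P_v^A$ have law $A$ along $v$ and an independent standard Gaussian on $v^\perp$. Non-Gaussian Component Analysis [BKSSM06] asks us to find $v$ from samples. Its testing version asks us to distinguish $P_v^A$, for uniformly random $v$, from $\mathcal N(0,I_n)$. Suitable choices of $A$ turn it into an instance of many other statistical tasks [DKS17].

**Example: Robust Gaussian Estimation.** We receive samples from a distribution within total variation distance $\varepsilon$ of an unknown Gaussian. With unlimited computation, both the mean of $\mathcal N(\mu,I)$ and the covariance of $\mathcal N(0,\Sigma)$, in relative spectral norm, can be estimated to error $O(\varepsilon)$ (see [CGR18]). The polynomial-time algorithms of [DKKLMS16] have errors $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ and $O(\varepsilon\log(1/\varepsilon))$, respectively. Whether these logarithms are necessary is a basic question of algorithmic robust statistics.

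**Prior Evidence of Hardness.** Diakonikolas, Kane and Stewart [DKS17] used NGCA to show that the logarithms are necessary for Statistical Query algorithms. NGCA lower bounds are also known for low-degree tests [MW21] and polynomial threshold tests [DKLP25, W+26]. Diakonikolas, Karmalkar, Pang and Potechin [DKPP24] proved lower bounds for Sum-of-Squares and applied them to both estimation problems. All of these results restrict the algorithm, and such evidence can mislead (see, e.g., [JV26]).

Reductions to NGCA from lattice problems are known for special, nearly periodic laws $A$ [BRST21, GVV22]. The authors of [DKPP24] point out that these reductions do not reach their robust estimation applications, and they question whether LWE is a suitable starting point. Hopkins and Li [HL19] give hardness results for non-Gaussian classes under small-set expansion hypotheses. Brennan and Bresler [BB20] treat *sparse* robust estimation under variants of planted clique.

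**Main Results.** We use either of the following assumptions. The problems are defined in Section 2.

**Assumption 1.1.**

- **(a)** For some $c>0$, no algorithm of running time $2^{c\ell}$ has advantage $2^{-c\ell}$ on Continuous LWE (CLWE) in dimension $\ell$, with constant noise and frequency $\Theta(\sqrt\ell)$.
- **(b)** For some $a>0$ and $T=2^{\ell/\log^a\ell}$, no algorithm of running time $T$ has advantage $1/T$ on LWE in dimension $\ell$, with modulus $2\le q\le\mathrm{poly}(\ell)$. The case $q=2$ is LPN with constant noise.

Both CLWE at this frequency and LWE with suitable Gaussian noise admit quantum reductions from worst-case lattice problems [BRST21, Reg09]. The best known algorithm for LPN takes time $2^{\Theta(\ell/\log\ell)}$ [BKW03].

**Theorem 1.2 (Robust estimation).** *Under Assumption 1.1(a), for every $C$ there is $c>0$ with the following property. No algorithm of running time $O((n/\varepsilon)^C)$, given samples from a distribution $\varepsilon$-close to the target in total variation, can with probability $2/3$ estimate*

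1. *the mean of $\mathcal N(\mu,I_n)$ to Euclidean error $c\,\varepsilon\sqrt{\log(1/\varepsilon)}$, or*
2. *the covariance of $\mathcal N(0,\Sigma)$, where $I\preceq\Sigma\preceq2I$, to spectral error $c\,\varepsilon\log(1/\varepsilon)$.*

*This holds already for $\varepsilon=1/n$. Under Assumption 1.1(b), it holds with $c$ replaced by $(\log\log(1/\varepsilon))^{-O(1)}$.*

Theorem 1.2 follows from a general statement about NGCA.

**Theorem 1.3 (Informal; see Theorem 2.1).** *Under Assumption 1.1(a), for all $C,\eta>0$ there is $k$ such that the following holds. Suppose $A$ matches the first $k-1$ Gaussian moments and has density $1+f$ relative to $\mathcal N(0,1)$, where the Fourier transform of $f$ has total mass at most $n^{-\eta}$. Then NGCA for $A$ cannot be solved in time $O(n^C)$.*

Table 1 summarizes the applications.

| Task | Information-theoretic | Polynomial time |
|---|---|---|
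| Robust mean estimation | error $\Theta(\varepsilon)$ | error $\Theta(\varepsilon\sqrt{\log(1/\varepsilon)})$ |
| Robust covariance estimation | error $\Theta(\varepsilon)$ | error $\Theta(\varepsilon\log(1/\varepsilon))$ |
| Halfspaces with label noise $(1-n^{-\eta})/2$ | $\widetilde O(n^{1+2\eta}/\varepsilon)$ samples | more than $1/\varepsilon^2$ samples |

*Table 1. The lower bounds in the last column are proved here under Assumption 1.1(a).*

**Remark 1.4 (Scope).** We do not obtain, for general algorithms, the $n^{k/2}$ sample threshold that [DKPP24] prove for Sum-of-Squares at a fixed $A$. Our time exponent tends to infinity with $k$, but more slowly than $k/2$. We also need the density ratio to be close to $1$, which excludes the hard instances for list-decodable estimation.

### 1.1 Technical Overview of the Lower Bound

**Product signals.** A sparse parity can be converted into Gaussian samples with relative density $1+\beta\prod_{j\le K}g_j(x_{E_j})$, where the $E_j$ are hidden orthogonal subspaces and the $g_j$ have mean zero. This lifting is in the spirit of Klivans and Kothari [KK14]. The signal remains invisible when multiplied by a bounded function on a *known* subspace orthogonal to all the $E_j$. The difficulty is that an NGCA signal $f(\langle v,x\rangle)$ involves only one hidden direction.

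**Decoys.** We first extend the family of invisible signals to two levels. A signal may involve all the $E_j$. Alternatively, it may involve only some of them, provided that it is itself a $K$-fold product inside each one it involves. The two kinds share their hidden subspaces, so they cannot simply be removed one after the other. We insert many decoy copies of each $E_j$, which makes the second kind independent of which copies are real.

**Three decompositions.** We place $v$ in a space of dimension $O(K^4)$ that carries three orthogonal decompositions, and we write
$$f(\langle v,x\rangle)=\phi_W+\phi_U+\phi_{\rm row}+\phi_V.$$
The piece $\phi_W$ is invisible even given $v$, so we may subtract it. The decoy argument removes $\phi_U+\phi_{\rm row}$. The remainder $\phi_V$ is a product signal for the third decomposition.

**From lattices to parities.** We use the lossy-matrix method developed for LWE with leaky or sparse secrets [GKPV10, Mic18, GVV22]. To keep the sparsity constant, and thereby avoid $\log\log$ losses, we replace exact linear dependencies by tuples of Gaussian vectors with a short sum. Such tuples are familiar from tuple sieving [BLS16], and the bias they create is the one used in dual attacks [AR05].

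### 1.2 Organization of the Paper

Section 2 states the formal theorem. Section 3 proves the decoy lemma, Section 4 constructs the decomposition, and Section 5 reduces the lattice problems to sparse parity. Section 6 combines these steps. Section 7 gives the applications.

## 2 Technical Preliminaries and Formal Statement of Main Result

### 2.1 Notation

Throughout, $Z\sim\mathcal N(0,1)$, $\mathrm i=\sqrt{-1}$, and $x_E$ is the projection of $x$ on a subspace $E$. Means and *relative densities* are taken with respect to the standard Gaussian.

For a real function $f(t)=\int e^{\mathrm i\xi t}\,d\nu(\xi)$, let $\|f\|_{\mathbb A}$ be the total variation of the complex measure $\nu$. This norm dominates $\|f\|_\infty$ and is invariant under translations and dilations. We call $f$ *$k$-balanced* if $\mathbb E[f(Z)Z^j]=0$ for $0\le j<k$.

Algorithms, including those in Assumption 1.1, are randomized and non-uniform. An asymptotic guarantee must hold for all large input dimensions. The *advantage* of a test is the absolute difference between its two acceptance probabilities. Random choices that are independent of the input can be fixed as advice, by averaging.

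As usual, we describe reductions using exact reals. They are run at a precision polynomial in the running time, and we suppress the negligible errors from rounding and from cutting off rejection sampling.

### 2.2 The Source Problems

In both lattice problems we must distinguish samples $(d,\ s(d)+e \bmod 1)$ from samples whose second entry is independent and uniform on its range.

- In **LWE**, $s,d\in\mathbb Z_q^\ell$ are uniform, $s(d)=\langle s,d\rangle/q$, and $e\in q^{-1}\mathbb Z$.
- In **CLWE**, $d\sim\mathcal N(0,I_\ell)$, the secret $s$ is uniform on the sphere of radius $\gamma_0\sqrt\ell$, and $s(d)=\langle s,d\rangle$. Here $\gamma_0$ is a constant and $e$ is Gaussian.

In both cases the noise is symmetric and satisfies $\mathbb E\cos2\pi e\ge\rho$ and $\mathbb E\cos4\pi e\ge\rho$, for a constant $\rho>0$.

Our intermediate problem is **sparse parity**, denoted $\mathsf{SP}(K,N,\beta)$. Its samples are arrays $B\in\{\pm1\}^{K\times N}$, which are uniform under the null. Under the alternative, a secret $p\in[N]^K$ is chosen uniformly, and each sample has probability
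$$2^{-KN}\Big(1+\beta\prod_{j=1}^K B_{j,p_j}\Big).$$

### 2.3 Main Result

We allow a different signal for each sample, which accommodates labels. In the problem $\mathsf{NGCA}_n(f_1,\dots,f_m)$, the null consists of $m$ independent standard Gaussians. Under the alternative, $v$ is a uniformly random unit vector and, independently given $v$, sample $t$ has relative density $1+f_t(\langle v,x\rangle)$.

**Theorem 2.1 (Main Theorem).** *Fix $C,\eta>0$. Under Assumption 1.1(a) there is a constant $k$, and under Assumption 1.1(b) there is $k=(\log\log n)^{O(1)}$, such that the following holds. Let $f_1,\dots,f_m$, which may depend on $n$, be $k$-balanced with $\|f_t\|_{\mathbb A}\le n^{-\eta}$. Then no algorithm of running time $O(n^C)$ has advantage $1/10$ on $\mathsf{NGCA}_n(f_1,\dots,f_m)$.*

We will need the following standard amplification.

**Fact 2.2.** *Suppose an $m$-sample test has advantage $\alpha$ on $\mathsf{SP}(K,N,\beta)$. Then $\mathrm{poly}(m/\alpha)$ calls to it give a test that errs with probability at most $1/100$ under the null, and under every secret and every bias $\beta'\ge\beta$.*

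*Proof.* Randomly permuting each row, with the same permutations throughout a batch of samples, makes the secret uniform. Randomly negating the first row of each sample multiplies the bias by any chosen $\lambda\in[0,1]$. Both operations preserve the null.

For each multiple $\lambda$ of $\alpha/(4m)$, estimate the acceptance probability to within $\alpha/8$. Report the alternative if some estimate differs from the null value by more than $\alpha/2$. For some $\lambda$ we have $|\lambda\beta'-\beta|\le\alpha/(4m)$, and for this $\lambda$ the true difference is at least $3\alpha/4$. ∎

## 3 Removing Signals with Decoy Subspaces

Let $E$ be a Euclidean space of dimension $D$. For a mean-zero function $\phi:E\to[-1,1]$, define the experiment $\mathcal E(\phi)$ as follows. Choose a Haar-random isometry $O:E\to\mathbb R^n$, and output $m$ independent samples of relative density $1+\phi(O^\top x)$.

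Fix orthogonal decompositions
$$E=E_0\oplus E_1\oplus\dots\oplus E_K,\qquad E_j\supseteq E_{j1}\oplus\dots\oplus E_{jK}\quad(j\ge1).$$

**Definition 3.1 (Atoms).** All functions $g$ below take values in $[-1,1]$. All have mean zero, except possibly the factor $g_0$ in product and row atoms.

- A *base atom* is $g_0(x_{E_0})$.
- A *product atom* is $g_0(x_{E_0})\prod_{j=1}^K g_j(x_{E_j})$.
- A *row atom* is $g_0(x_{E_0})\prod_{j\in S}\prod_{l=1}^K g_{jl}(x_{E_{jl}})$, where $\emptyset\ne S\subseteq[K]$.

A function has base, product or row *cost* at most $c$ if it is an integral of atoms of that kind against a positive measure of mass at most $c$.

The functions $g$ that we use will be trigonometric polynomials with $2^{O(k)}$ terms. They can therefore be evaluated efficiently, and the densities $1\pm g$ can be sampled by rejection.

**Lemma 3.2.** *Let $g_j:F_j\to[-1,1]$, for $j\in[K]$, be mean-zero functions on Euclidean spaces. One sample of $\mathsf{SP}(K,N,\beta)$ can be converted into vectors $x_{j,i}\in F_j$, for $i\in[N]$. These vectors are independent standard Gaussians under the null. Under the alternative, their joint relative density is $1+\beta\prod_j g_j(x_{j,p_j})$.*

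*Proof.* Draw the $x_{j,i}$ independently, with relative densities $1+B_{j,i}g_j$. Expand the product of these densities and average over $B$. The only nonconstant monomial in $B$ with nonzero mean is $\prod_jB_{j,p_j}$ under the alternative. ∎

**Lemma 3.3 (Decoy lemma).** *Let $n\ge3ND$. Suppose $\phi_0,\phi_1,\phi_2$ have base, product and row cost, respectively, at most $\beta^K/3$. A test with advantage $\alpha$ between $\mathcal E(\phi_0+\phi_1+\phi_2)$ and $\mathcal E(\phi_0)$ yields an $m$-sample test with advantage $\alpha/(2KN)$ on $\mathsf{SP}(K,N,\beta)$. The functions may vary from sample to sample.*

*Proof.* By the cost bounds, $1+\phi_0+\phi_1+\phi_2$ is a mixture of densities of the forms
$$1,\qquad 1+(\text{base atom}),\qquad 1+\beta\,(\text{product atom}),\qquad 1+\beta^{|S|}\,(\text{row atom}).$$
We choose a component independently for each sample.

In every hybrid, we first place mutually orthogonal, Haar-random copies of the subspaces in $\mathbb R^n$. There is one copy of $E_0$. Initially there is one *true* copy of each $E_j$, and later there are also *decoy* copies. Any coordinates not specified below are independent standard Gaussians.

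Base and product components use only $E_0$ and the true copies. A row component is sampled in three steps:

1. Draw $x_{E_0}$ from the standard Gaussian.
2. Draw signs $(\sigma_j)_{j\in S}$ with probability $2^{-|S|}\big(1+g_0(x_{E_0})\prod_{j\in S}\sigma_j\big)$.
3. For each $j\in S$, in *every* copy of $E_j$, independently draw from the relative density $1+\beta\sigma_j\prod_l g_{jl}$.

With no decoys, averaging over the signs gives $1+\beta^{|S|}g_0\prod_{j\in S}\prod_lg_{jl}$. So the first hybrid is $\mathcal E(\phi_0+\phi_1+\phi_2)$.

*Inserting decoys.* Add decoys one at a time until each $E_j$ has $N$ copies. To simulate the addition of one copy of $E_j$, the reduction chooses all the existing copies itself. Their orthogonal complement has dimension at least $ND$. Using one Haar-random rotation for the whole experiment, it identifies this complement with $\bigoplus_lE_{jl}^N$ plus padding.

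Whenever a row component with $j\in S$ is chosen, the reduction fills these blocks by Lemma 3.2, using the functions $\sigma_jg_{j1},g_{j2},\dots,g_{jK}$. Otherwise it fills them with Gaussians. Under the null, this is the hybrid without the new decoy. Under the alternative, the secret blocks form a Haar-random copy of $\bigoplus_lE_{jl}$. That is the only part of a decoy that is ever used, so we obtain the hybrid with the new decoy.

*Removing the product components.* Now each $E_j$ has $N$ exchangeable copies. We may therefore choose all copies first and declare copy $p_j$ true, for uniformly random $p\in[N]^K$. Base and row components do not depend on $p$. For a product component, draw $x_{E_0}$ and apply Lemma 3.2 to the copies, with the functions $g_0(x_{E_0})g_1,g_2,\dots,g_K$.

Under the alternative, this is the current hybrid. Under the null, every product component has been replaced by the standard Gaussian.

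*Deleting all copies.* True copies and decoys now play the same role. Delete all $KN$ of them, one at a time, by reversing the insertion step. What remains is $\mathcal E(\phi_0)$.

There are $K(N-1)+1+KN\le2KN$ steps, so one of them has advantage at least $\alpha/(2KN)$. ∎

## 4 Decomposing a One-Dimensional Signal

Fix $K\ge2$ and $k=K^3+K^2$. We first express a balanced signal through products of $k$ small differences. We then construct the three decompositions and split each such product among them.

### 4.1 From Vanishing Moments to Differences

**Lemma 4.1.** *Let $f$ be $k$-balanced and let $F(t)=\mathbb Ef(Z+t)$. There is a complex measure $\Lambda$ on tuples $(\zeta,\omega_1,\dots,\omega_k)$, in which the $\omega_r$ have a common sign and $|\omega_r|\le k^{-2}$, such that*
$$F(t)=\int e^{\mathrm i\zeta t}\prod_{r=1}^k(e^{\mathrm i\omega_rt}-1)\,d\Lambda,\qquad \int M\,d|\Lambda|\le k^{O(k)}\|f\|_{\mathbb A}.$$
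*Here $M=\exp\big(\tfrac12\max\{\zeta^2,(\zeta+\sum_r\omega_r)^2\}\big)$.*

*Proof.* We use Steklov averaging, as in proofs of Whitney's approximation theorem.

We have $F(t)=\int e^{\mathrm i\xi t}e^{-\xi^2/2}d\nu(\xi)$. By Gaussian integration by parts, balance says that $F$ vanishes to order $k$ at $0$. Hence the measure $e^{-\xi^2/2}\nu$ annihilates polynomials of degree less than $k$.

Let $L_0,\dots,L_{k-1}$ be the Lagrange polynomials for the nodes $x_j=j/k$, and set
$$F_\xi(t)=e^{\mathrm i\xi t}-\sum_jL_j(\xi)e^{\mathrm ix_jt}.$$
Each $F_\xi$ vanishes to order $k$ at $0$, and $F=\int F_\xi\, e^{-\xi^2/2}d\nu(\xi)$. It suffices to represent each $e^{-\xi^2/2}F_\xi$ with weighted mass $k^{O(k)}$.

Take $h=-k^{-2}$ if $\xi\ge0$, and $h=k^{-2}$ otherwise. Put
$$S=\frac{e^{\mathrm iht}-1}{\mathrm iht},\qquad\text{so that}\qquad 1-S=-\int_0^1(e^{\mathrm iuht}-1)\,du.$$
Expanding $1=((1-S)+S)^k$ gives
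$$F_\xi=\sum_{r=0}^k\binom kr h^{-r}(1-S)^{k-r}(e^{\mathrm iht}-1)^r\,\frac{F_\xi}{(\mathrm it)^r}.$$

Let $Y_r$ have density $ry^{r-1}$ on $[0,1]$, and let $Y_0=0$. Apply Taylor's formula with integral remainder to each exponential in $F_\xi$. The polynomial parts cancel, so $F_\xi/(\mathrm it)^r$ is obtained from $F_\xi$ by the substitution
$$e^{\mathrm ixt}\ \longmapsto\ \frac{x^r}{r!}\,\mathbb E\,e^{\mathrm i(1-Y_r)xt}.$$
This gives a representation of the required form. The coefficients $\binom kr|h|^{-r}$ sum to $k^{O(k)}$.

For the nodes $x=x_j$, we have $M\le e^2$ and
$$e^{-\xi^2/2}\sum_j|L_j(\xi)|\le k^{k+1}(1+|\xi|)^ke^{-\xi^2/2}\le k^{O(k)}.$$
For $x=\xi$, the steps $\omega_r$ have the opposite sign to $\zeta=(1-Y_r)\xi$, so $M\le e^{(\zeta^2+1)/2}$. The weighted mass is then at most
$$\sqrt e\,\frac{|\xi|^r}{r!}\,\mathbb Ee^{-Y_r\xi^2/2}\le\sqrt e\,\min\{|\xi|^r,(2/|\xi|)^r\}\le\sqrt e\,2^r.\qquad∎$$

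### 4.2 Three Orthogonal Decompositions

Use indices $y=(i,r,j,l)\in[K]^3\times\{0,\dots,K\}$. Set $H_{yy'}=1$ if $j=j'$ and exactly one of $l,l'$ is zero, and set $H_{yy'}=0$ otherwise. The row sums of $H$ are at most $K^3$, so both matrices $K^3I\pm H/2$ are positive definite.

In three mutually orthogonal spaces, choose

- a unit vector $v$;
- vectors $a_y$ with Gram matrix $K^3I-H/2$;
- vectors $u_y$ with Gram matrix $K^3I+H/2$.

Their span $E$ has dimension $D\le5K^4$. For $i,r,j\in[K]$ and $\mathbf l\in[K]^K$, define
$$w_y=a_y-u_y,\qquad b(i,r,j,\mathbf l)=v-a_{(i,r,j,0)}-\sum_{j'=1}^Ka_{(i,r,j',l_{j'})}.$$

**Lemma 4.2.** *Each of the following is an orthogonal decomposition of $E$.*

- **(W)** *$W_i$ is spanned by the $w_y$ with first index $i$, and $W_0$ is the complement of their sum. We have $v\in W_0$.*
- **(U)** *$U_0$ is spanned by $v$ and all the $a_y$, and $U_j$ is spanned by the $u_y$ with third index $j$. The subspaces $U_{jl}=\mathrm{span}\{u_{(i,r,j,l)}:i,r\in[K]\}$, for $l\in[K]$, are mutually orthogonal.*
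- **(V)** *$V_r$ is spanned by the vectors $b$ with second index $r$, and $V_0$ is the complement of their sum.*

*Proof.* The $w_y$ have Gram matrix $2K^3I$ and are orthogonal to $v$, which proves (W). The zero pattern of $H$ proves (U).

For (V), take two vectors $b$ with different second indices. They have no $a_y$ in common. Each contains one $a_y$ with $l=0$, and this is joined by $H$ to exactly one $a_{y'}$ in the other. Their inner product is therefore $1-\frac12-\frac12=0$. ∎

### 4.3 Splitting a Product of Differences

For $\xi\in E$, write $[\xi]$ for the function $e^{\mathrm i\langle\xi,\cdot\rangle}$. Fix a tuple from Lemma 4.1, and let
$$X=[\zeta v]\prod_{r=1}^k\big([\omega_rv]-[0]\big).$$

A *factor* is an expression $[\omega_rc']-[\omega_rc]$. Its *endpoints* are $c$ and $c'$, and its *direction* is $c'-c$. A *term* is $\pm[\zeta v]$ times $k$ factors, one for each $\omega_r$. We require each endpoint to have $v$-component $0$ or $1$, and a component in $v^\perp$ of norm at most $k$.

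If a direction is written as an ordered sum of vectors, telescoping *splits* the factor into a sum of factors with those directions.

**Lemma 4.3.** *$X$ is a sum of $K^{O(k)}$ terms, each of one of the following types.*

- **Type W.** *It has a factor with direction in $W_i$, for every $i\in[K]$.*
- **Type U.** *It has a factor with direction in $U_j$, for every $j\in[K]$.*
- **Row type.** *It equals $P_0\prod_{j\in S}\prod_{l=1}^KP_{jl}$ with $S\neq\emptyset$. Here $P_0$ has frequencies in $U_0$, and each $P_{jl}$ is a nonempty product of expressions $[u]-1$ with $u\in U_{jl}$.*
- **Type V.** *Its frequencies lie in $U_0$, and it has a factor with direction in $V_r$, for every $r\in[K]$.*

*Proof.* Group the factors so that $X=[\zeta v]X_1\cdots X_K$, with $K^2+K$ factors in each $X_i$. We expand each $X_i$ by a branching process.

*The counters.* Keep $K+2$ counters $r,j,l_1,\dots,l_K$, all initially $1$. Split the next unused factor according to
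$$v=b(i,r,j,\mathbf l)+a_{(i,r,j,0)}+\sum_{j'}a_{(i,r,j',l_{j'})}.$$
On the branch that takes the first summand, increment $r$. On the branch that takes the second, increment $j$. On the branch that takes $a_{(i,r,j',l_{j'})}$, increment $l_{j'}$. Stop when some counter reaches $K+1$. This uses at most $(K+2)(K-1)+1<K^2+K$ factors.

Call the $K$ factors that advanced the final counter the *core*. There are three possibilities for their directions:

1. one lies in each of $V_1,\dots,V_K$;
2. they are $a_{(i,\cdot,j,0)}$, for $j=1,\dots,K$;
3. they are $a_{(i,\cdot,j,l)}$, for a fixed $j$ and $l=1,\dots,K$.

Up to this point, all endpoints lie in $U_0$.

*Moving the core.* In cases 2 and 3, split the core factors one after another according to $a_y=u_y+w_y$. Stop a branch as soon as it takes a $w_y$. This gives
$$X_i=Q_i+R_i,$$
where $R_i$ collects the branches that took a $w_y$, and $Q_i$ collects the others, including those of case 1.

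Every summand of $R_i$ has a direction in $W_i$. In a summand of $Q_i$ from case 2 or 3, each core factor has become $[\omega c]([\omega u_y]-1)$ with $c\in U_0$. All other factors occurring in $Q_i$ have endpoints in $U_0$.

Each endpoint is either $0$, or is $v$ minus at most $K+1$ vectors $a_y$, plus at most one $u_y$. Its component in $v^\perp$ therefore has norm at most $(K+2)K^{3/2}\le k$.

*Inclusion–exclusion.* Expanding $\prod_iR_i=\prod_i(X_i-Q_i)$ gives
$$\prod_iX_i=\prod_iR_i+\sum_{\emptyset\ne I\subseteq[K]}(-1)^{|I|+1}\prod_{i\in I}Q_i\prod_{i\notin I}X_i.$$
The first product on the right yields terms of type W. Every other term contains at least one core from some $Q_i$.

- If one of its cores comes from case 2, the term has type U.
- Otherwise, if one comes from case 3, the term has row type. The set $S$ consists of the values of $j$ for these cores.
- Otherwise, all its cores come from case 1, and the term has type V.

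Each $Q_i$ and $R_i$ has at most $K(K+2)^{K^2+K}$ summands, which gives the stated count. ∎

### 4.4 From Terms to Atoms

**Proposition 4.4.** *Let $f$ be $k$-balanced. Then*
$$f(\langle v,x\rangle)=\phi_W(x)+\phi_U(x)+\phi_{\rm row}(x)+\phi_V(x),$$
*where each of the following costs is at most $K^{O(k)}\|f\|_{\mathbb A}$:*

- *for (W), the base cost of $f(\langle v,\cdot\rangle)$ and the product cost of $\phi_W$;*
- *for (U), the base cost of $\phi_V$, the product cost of $\phi_U$, and the row cost of $\phi_{\rm row}$;*
- *for (V), the product cost of $\phi_V$.*

*Proof.* Define the linear Wick map by $\Phi[\xi]=e^{\|\xi\|^2/2}[\xi]$. It satisfies $\mathbb E\,\Phi P=P(0)$. It also satisfies $\Phi(PP')=\Phi P\cdot\Phi P'$ whenever the frequencies of $P$ and $P'$ lie in orthogonal subspaces.

By Fourier uniqueness, Lemma 4.1 is an identity between measures on frequencies. Integrating $e^{\mathrm i\xi\langle v,x\rangle+\xi^2/2}$ against both sides gives
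$$f(\langle v,x\rangle)=\int\Phi X(x)\,d\Lambda.$$
The weighted bound in Lemma 4.1 ensures absolute convergence. Apply Lemma 4.3, collect the terms by type, and take real parts. This defines the four functions.

To bound the costs, consider one term. It expands into $2^k$ exponentials $[\xi]$. The $v$-component of each $\xi$ lies between $\zeta$ and $\zeta+\sum_r\omega_r$, and its component in $v^\perp$ has norm at most $k\cdot k^{-2}\cdot k=1$. Hence
$$\|\Phi[\xi]\|_\infty\le\sqrt e\,M.\tag{1}$$

*Base costs.* Every term vanishes at $0$, so its image under $\Phi$ has mean zero. By (1), the image has supremum at most $2^k\sqrt e\,M$. This handles $X$ itself for (W), and the terms of type V for (U).

*Product costs.* Suppose a term has a direction in each of $E_1,\dots,E_K$, for one of the three decompositions. Expand the other factors. This gives at most $2^k$ expressions $\pm[\xi]\prod_j([z_j]-1)$ with $z_j\in E_j$. The image of such an expression is
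$$\pm\,\Phi[\xi_{E_0}]\prod_{j=1}^K\Phi\big([\xi_{E_j}+z_j]-[\xi_{E_j}]\big).$$
The last $K$ factors have mean zero. Bound the supremum of each factor by the triangle inequality and multiply out. By (1), the product of the suprema is at most $2^K\sqrt e\,M$.

*Row costs.* A term of row type maps to $\Phi P_0\prod_{j,l}\Phi P_{jl}$. Each $\Phi P_{jl}$ has mean zero. The same argument bounds the product of the suprema by $2^k\sqrt e\,M$.

Finally, absorb the phase of $\Lambda$ into the first factor, and split every factor into its real and imaginary parts. This costs a factor of at most $2^{K^2+1}$ and produces multiples of atoms. Summing over the $K^{O(k)}$ terms and integrating $M$ against $|\Lambda|$ completes the proof. ∎

## 5 From Lattice Problems to Sparse Parity

Fix $K\ge2$ and put $\theta=\rho^K/(2K)$. With a sufficiently large constant $C_1=C_1(\gamma_0)$, define
$$(Q,\beta)=\begin{cases}\big(q^\ell,\ (\theta/2)^K\big)&\text{for LWE},\\[2pt] \big(K^{2(\ell+2)},\ (\theta/2)^Ke^{-C_1\ell/K^2}\big)&\text{for CLWE}.\end{cases}\tag{2}$$

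**Proposition 5.1.** *Let $\ell$ be large and $N\ge100KQ^{1/K}$. Suppose a test for $\mathsf{SP}(K,N,\beta)$ has the guarantee of Fact 2.2 and uses $m$ samples and time $T$. Then the corresponding lattice problem has a test with advantage $1/(4m)-e^{-\Omega(\ell)}$ and running time $\mathrm{poly}(T,N,\ell,2^K)$.*

*Proof.* **Preparing the secret.** For CLWE, we first make the secret Gaussian. Put $\sigma=2\gamma_0$, and draw $L$ distributed as the norm of $\mathcal N(0,\sigma^2I_{\ell+1})$. Except with probability $e^{-\Omega(\ell)}$, we have $L^2\ge\gamma_0^2\ell$.

Append the known coordinate $\sqrt{L^2-\gamma_0^2\ell}$ to the secret, append a fresh Gaussian coordinate to each $d$, and update the values accordingly. After one random rotation, the secret is $\mathcal N(0,\sigma^2I_{\ell+1})$. Now append one more known coordinate, drawn from $\mathcal N(0,\sigma^2)$, in the same way. These operations preserve the null.

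We may thus work in dimension $\ell+2$ with $s\sim\mathcal N(0,\sigma^2I)$. By aligning the last axis with a vector $\zeta$ of its choice, the reduction knows $s(\zeta)$. Under the null, this number is independent of the samples. We draw $\zeta\sim\mathcal N(0,\tau I)$, where $\tau=K^{-4}$. For LWE we set $\zeta=0$.

**Two tables.** In a *generic* table $(c_{j,i})_{j\le K,\,i\le N}$, every entry is a sum of $K$ fresh vectors $d$. In a *planted* table, we choose $p\in[N]^K$ uniformly and replace $K$ of the entries by
$$c_{j,p_j}=\zeta+\sum_{j'\ne j}d_{jj'}.$$
Here the $d_{jj'}$ with $j<j'$ are fresh vectors, and $d_{j'j}=-d_{jj'}$.

A table defines a distribution on arrays. For each sample, draw a fresh secret $s$, and then draw independent signs with
$$\mathbb E[B_{j,i}\mid s]=\theta\cos2\pi s(c_{j,i}).$$

**Step 1: The two tables are statistically close.** We claim that any $t$ planted entries satisfy $1+\chi^2\le Q^{t/K}$ relative to $t$ generic entries.

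For LWE, the planted entries are uniform subject to summing to zero, and the claim follows. For CLWE, each coordinate of the $t$ entries has covariance $KI-(1-\tau)\mathbf 1\mathbf 1^\top$, against $KI$ in the generic case. Put $x=(1-\tau)t/K$. By the weighted AM–GM inequality, $1-x\ge\tau^{t/K}$. Hence
$$1+\chi^2=(1-x^2)^{-(\ell+2)/2}\le(1-x)^{-(\ell+2)/2}\le Q^{t/K}.$$

Expanding the squared likelihood ratio of the whole table over two independent secrets $p,p'$ now gives
$$1+\chi^2\le\mathbb E\,Q^{|\{j:\,p_j=p'_j\}|/K}\le(1+Q^{1/K}/N)^K\le e^{1/100}.$$
So the two tables are within total variation distance $0.06$.

**Step 2: Generic tables and the null.** Suppose we are given lattice samples for the vectors $d$ that make up the table. For each entry, let $z$ be the sum of its $K$ noisy values. Output a sign with mean
$$\theta\,(\mathbb E\cos2\pi e)^{-K}\cos2\pi z,$$
which lies in $[-1,1]$. Genuine lattice samples produce one sample from the table's distribution. Uniform values produce a uniform array.

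**Step 3: Planted tables and the alternative.** Treat the unplanted entries as in Step 2. Write $z_{jj'}=s(d_{jj'})$. Given these values and $s(\zeta)$, the planted signs equal $b\in\{\pm1\}^K$ with probability
$$P_b(z)=2^{-K}\prod_{j=1}^K(1+b_j\theta\cos2\pi t_j),\qquad t_j=s(\zeta)+\sum_{j'\ne j}z_{jj'}.$$
This is a trigonometric polynomial of degree at most $2$ in each variable $z_{jj'}$ with $j<j'$. Divide each of its coefficients by the corresponding Fourier coefficient of the noise, and call the result $\widetilde P_b$. Then
$$\mathbb E_e\widetilde P_b(z+e)=P_b(z),\qquad \sum_b\widetilde P_b=1.$$
A product of $r$ of the cosines involves at most $rK$ variables, so
$$2^K\widetilde P_b\ge2-(1+\theta\rho^{-K})^K\ge2-\sqrt e>0.$$
The reduction may therefore sample $b$ from $\widetilde P_b$, evaluated at the observed values. Genuine lattice samples again produce one sample from the table's distribution.

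If the observed values are uniform, they have the same law as $z+e$ with $z$ uniform. The $t_j$ are then uniform subject to $\sum_jt_j=Ks(\zeta)$. Any $K-1$ of the signs are independent and unbiased, and
$$\mathbb E\Big[\prod_j\cos2\pi t_j\ \Big|\ s(\zeta)\Big]=2^{1-K}\cos\big(2\pi Ks(\zeta)\big),$$
except that this mean is $1$ when $q=2$. The output is thus a sparse parity sample with secret $p$.

For LWE, its bias is at least $\beta$. For CLWE, averaging over $s(\zeta)$ gives the bias
$$2^{1-K}\theta^K\exp(-2\pi^2K^2\sigma^2\|\zeta\|^2).$$
This is at least $\beta$ whenever $\|\zeta\|^2\le2\tau(\ell+2)$, which holds with probability at least $0.99$.

**Conclusion.** The test separates the outputs of Steps 2 and 3 on uniform values by at least $0.97$. By Step 1, it separates their outputs on genuine values by at most $0.06$. So in one of the two steps it separates genuine from uniform values by at least $0.45$.

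Now switch the $m$ samples one at a time. The reduction knows the vectors $d$, so it can generate every sample other than the challenge by itself. This gives the stated advantage. ∎

## 6 Putting Things Together: Proof of Theorem 2.1

**Proposition 6.1.** *There is an absolute constant $C_0$ such that the following holds. Let $k=K^3+K^2$ and $n\ge15K^4N$. Let $f_1,\dots,f_m$ be $k$-balanced with $\|f_t\|_{\mathbb A}\le\beta^KK^{-C_0k}$. A time-$T$ test with advantage $\alpha$ on $\mathsf{NGCA}_n(f_1,\dots,f_m)$ yields a test with advantage $\alpha/(6KN)$ on $\mathsf{SP}(K,N,\beta)$, with running time $\mathrm{poly}(T,n)2^{O(k)}$.*

*Proof.* Decompose each $f_t$ by Proposition 4.4. For large $C_0$, all the costs are at most $\beta^K/3$. Suppressing the index $t$, consider the chain
$$\mathcal E\big(f(\langle v,\cdot\rangle)\big)\ \overset{(W)}{\longleftrightarrow}\ \mathcal E(\phi_U+\phi_{\rm row}+\phi_V)\ \overset{(U)}{\longleftrightarrow}\ \mathcal E(\phi_V)\ \overset{(V)}{\longleftrightarrow}\ \mathcal E(0).$$
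Its ends are the two NGCA hypotheses. Lemma 3.3 applies to each link, with the indicated decomposition. The triples $(\phi_0,\phi_1,\phi_2)$ are, respectively,
$$\big(f(\langle v,\cdot\rangle),-\phi_W,0\big),\qquad(\phi_V,\phi_U,\phi_{\rm row}),\qquad(0,\phi_V,0).$$
One of the links has advantage at least $\alpha/3$. ∎

*Proof of Theorem 2.1.* We may assume $C\ge1$. Suppose a test runs in time $O(n^C)$ and has advantage $1/10$. Take $Q$ and $\beta$ from (2), and let $N=\lceil100KQ^{1/K}\rceil$. We will choose $n$ and $K$ so that
$$15K^4N\le n,\qquad\beta^KK^{-C_0k}\ge n^{-\eta},\qquad2^k=n^{o(1)}.\tag{3}$$
Proposition 6.1, Fact 2.2 and Proposition 5.1 then give a test for the lattice problem. Its running time is at most $n^{C_2C}$ and its advantage is at least $n^{-C_2C}-e^{-\Omega(\ell)}$. Here $C_2$ is an absolute constant, and in particular does not depend on $K$.

*Under (a).* Take $n=\lceil2^{\lambda\ell}\rceil$, with the constant $\lambda>0$ small enough that such a test violates the assumption. For constant $K$, (2) gives
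$$\log N=O(\ell\log K/K)+O_K(1),\qquad\log(1/\beta^K)=O(\ell/K)+O_K(1).$$
So (3) holds for a sufficiently large constant $K$ and all large $\ell$.

*Under (b).* Take $n=\lceil2^{\ell/\log^{a+1}\ell}\rceil$ and $K=\lceil\log^{a+3}\ell\rceil$. Then $N=n^{o(1)}$, $\beta^KK^{-C_0k}=n^{-o(1)}$ and $k=(\log\log n)^{O(1)}$, so (3) holds. Every fixed power of $n$ is eventually below $2^{\ell/\log^a\ell}$, so the resulting test violates the assumption. ∎

## 7 Applications to Robust Statistics and Learning

### 7.1 Robust Mean and Covariance Estimation

We use a variant of the moment-matching constructions of [DKS17], adapted to the norm $\|\cdot\|_{\mathbb A}$.

**Lemma 7.1.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently small $\varepsilon$. Let $R=\frac12\sqrt{\ln(1/\varepsilon)}$, $1\le k\le R$, $r\in\{1,2\}$ and $\mu=c_0\varepsilon(R/k)^r$. There is a $k$-balanced $f$ with $\|f\|_{\mathbb A}\le\sqrt\varepsilon$ such that the law of relative density $1+f$ is $\varepsilon$-close in total variation to*
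$$G_1=\mathcal N(\mu,1)\ \text{ if }r=1,\qquad G_2=\mathcal N(0,1+2\mu)\ \text{ if }r=2.$$

*Proof.* Let $\gamma_s$ be the Lebesgue density of $\mathcal N(0,s)$, and put $\delta=(k/R)^r/4$.

V. Markov's coefficient inequality states that a polynomial $P$ of degree at most $k$, bounded by $1$ on $[-R,R]$, satisfies $|P^{(j)}(0)|\le(k/R)^j$. For such $P$, Taylor expansion gives
$$\Big|\int P^{(r)}\gamma_{1/2-\delta}\Big|\le\sum_{j\ge0}\frac{(k/R)^{r+2j}}{4^jj!}\le2(k/R)^r=8\delta.$$
By Hahn–Banach, there is a signed measure $\lambda$ on $[-R,R]$ of total variation at most $8\delta$ such that $\int P\,d\lambda=\int P^{(r)}\gamma_{1/2-\delta}$ whenever $\deg P<k$. Define $f$ by
$$f\gamma_1=\mu\,\gamma_{1/2}*\big((-1)^r\gamma_{1/2-\delta}^{(r)}-\lambda\big)=\mu\big((-1)^r\gamma_{1-\delta}^{(r)}-\gamma_{1/2}*\lambda\big).$$

*Balance.* The first expression is a convolution with a measure that annihilates polynomials of degree less than $k$. So $f$ is $k$-balanced.

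*Norm.* We have
$$\gamma_{1/2}(t-x)/\gamma_1(t)=\sqrt2\,e^{x^2}e^{-(t-2x)^2/2}.$$
For $|x|\le R$, this function of $t$ has norm at most $\sqrt2\,\varepsilon^{-1/4}$. The ratio $\gamma_{1-\delta}^{(r)}/\gamma_1$ is a polynomial of degree $r$ with bounded coefficients, times $e^{-\delta t^2/(2-2\delta)}$. By dilation invariance, its norm is $O(1/\delta)=O(R^2)$. Thus
$$\|f\|_{\mathbb A}=O\big(\mu(R^2+\varepsilon^{-1/4})\big)\le\sqrt\varepsilon.$$

*Distance.* The density of $G_r$ equals $\gamma_1+\mu(-1)^r\gamma_1^{(r)}$ up to $L^1$ error $O(\mu^2)$. Also $\|\gamma_{1-\delta}^{(r)}-\gamma_1^{(r)}\|_1=O(\delta)$. The total variation distance is therefore
$$O(\mu\delta+\mu^2)=O(c_0\varepsilon)+o(\varepsilon)\le\varepsilon.\qquad∎$$

*Proof of Theorem 1.2.* Set $\varepsilon=1/n$. Take $k$ from Theorem 2.1, with $\eta=1/2$ and a time exponent large enough to run the estimator and compute a spectral norm. Under either assumption, $k\le R$ for large $n$. Let $A$ be the law given by Lemma 7.1.

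For $r=1$, $P_v^A$ is $\varepsilon$-close to $\mathcal N(\mu v,I)$. For $r=2$, it is $\varepsilon$-close to $\mathcal N(0,I+2\mu vv^\top)$. The null $\mathcal N(0,I)$ is a valid input for both problems.

An estimator with error less than $\mu/2$ therefore solves NGCA with advantage at least $1/3$, which contradicts Theorem 2.1. Since $\mu=\Theta\big(\varepsilon\log^{r/2}(1/\varepsilon)/k^r\big)$, the theorem follows under both assumptions. ∎

### 7.2 A Sample–Time Tradeoff for Noisy Halfspaces

Theorem 2.1 also gives sample lower bounds when the low moments are small but nonzero. We illustrate this with halfspaces under Gaussian inputs and random classification noise. A $1/\varepsilon^2$ barrier for this problem was known for Statistical Query algorithms [DDKWZ23].

**Corollary 7.2.** *Assume either part of Assumption 1.1. Fix $\eta\in(0,1)$ and $C\ge2$. Let $\varepsilon=n^{-C}$, and suppose each label is flipped independently with probability $(1-n^{-\eta})/2$. No polynomial-time algorithm that uses at most $1/\varepsilon^2$ samples can, with probability $2/3$, output an efficiently evaluable hypothesis that is $\varepsilon$-close to the target halfspace.*

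*Proof.* Put $\kappa=n^{-\eta}$ and $p=4\varepsilon$. Choose $R$ with $\Pr[Z>R]=p$, and take the target $\mathrm{sign}(\langle v,x\rangle-R)$.

*Smoothing the threshold.* Let $\psi$ be the trapezoid that equals $1$ on $[R,2R]$ and vanishes outside $[R-p^2,2R+p^2]$. Then $\mathbb E|\psi(Z)-\mathbf 1_{Z>R}|=o(p^2)$. With $O(p^{-2})$ samples, we may therefore assume, up to total variation $o(1)$, that
$$\mathbb E[y\mid x]=\kappa\big(2\psi(\langle v,x\rangle)-1\big).$$
Given $y$, the sample $x$ then has relative density $1+f_y(\langle v,x\rangle)$, where
$$f_y=\frac{2y\kappa(\psi-\mathbb E\psi)}{1+y\kappa(2\mathbb E\psi-1)}.$$
Since $|\widehat\psi(\xi)|=O(\min\{R,|\xi|^{-1},p^{-2}\xi^{-2}\})$, we have $\|f_y\|_{\mathbb A}=O(\kappa\log n)$.

*Correcting the moments.* Take $k$ from Theorem 2.1, for the parameter $\eta/2$ and the running time of the test below. For $j<k$, we have $|\mathbb E[f_y(Z)Z^j]|\le\kappa p\,n^{o(1)}$.

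Let $H_j$ be the orthonormal polynomials for $\mathcal N(0,1/2)$, and put $g_j=H_j\gamma_{1/2}/\gamma_1$. Then $\mathbb E[g_j(Z)H_{j'}(Z)]=\mathbf 1_{j=j'}$ and $\|g_j\|_{\mathbb A}\le k^{O(k)}=n^{o(1)}$. Hence
$$f'_y=f_y-\sum_{j<k}\mathbb E[f_y(Z)H_j(Z)]\,g_j$$
is $k$-balanced, has norm at most $n^{-\eta/2}$, and satisfies $\|f'_y-f_y\|_\infty=o(p)$.

Replacing $f_y$ by $f'_y$ costs $o(p^2)$ in $\chi^2$ per sample, which is negligible over $O(p^{-2})$ samples. Fix the label sequence by averaging and apply Theorem 2.1. It follows that the test cannot have advantage $1/5$ between these examples and examples whose labels are independent of $x$.

*The test.* Run the learner to obtain $h$. In the planted case, success implies $\Pr[h=1]\ge3p/4$ and $\mathbb E[y\mid h=1]\ge\kappa/3$. With independent labels, this conditional mean is at most $-\kappa/2$.

Draw $C'/(\kappa^2p)=O(p^{-2})$ fresh examples, for a large constant $C'$. Accept if at least $C'/(2\kappa^2)$ of them have $h=1$ and their average label is positive. This test has advantage at least $1/2$, a contradiction. ∎
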